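# The limits of linear-time bidualization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The sparse envelope is the biconjugate of half the squared $\ell_2$-norm restricted to $k$-sparse vectors. Its value and proximal mapping can be computed in linear time. The paper determines how far this extends when the constraint is replaced by a nondecreasing penalty $g(\|\mathbf x\|_0)$, for exact real computation with comparisons and square roots. The proximal mapping is computable if and only if $g$ is convex or concave. The envelope is computable if and only if $g$ is concave up to some point and convex afterwards. The conjugate is always computable. In every computable case the complexity is $\Theta(n+\kappa(g))$, where $\kappa(g)\le n\log n$ is an entropy defined by the concave polygons below the graph of $g$. The algorithms are deterministic, and the lower bounds also hold for randomized algorithms that never err.

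**Keywords** Biconjugate · Sparsity · Cardinality penalty · Proximal mapping · Lower bounds

## 1 Introduction

The subject of this paper is the function

$$s_g(\mathbf x)=\tfrac12\|\mathbf x\|_2^2+g(\|\mathbf x\|_0),\qquad \mathbf x\in\mathbb R^n,\tag{1.1}$$

and its biconjugate $\mathcal S_g=s_g^{**}$. The *penalty* $g:\{0,\dots,n\}\to[0,\infty]$ is always nondecreasing, with $g(0)=0$ and $g(1)<\infty$. Its increments are $d_j=g(j)-g(j-1)$, where $d_j=\infty$ if $g(j)=\infty$. We call $g$ *convex* if the increments are nondecreasing and *concave* if they are nonincreasing. We call it *concave–convex* if $d_1\ge\dots\ge d_m\le\dots\le d_n$ for some $1\le m\le n$.

When $g$ is $0$ up to $k$ and $\infty$ beyond, $\mathcal S_g$ is the sparse envelope of Beck and Refael [4], which is half the squared $k$-support norm [1]. They computed its value and proximal mapping exactly in expected linear time, and proposed studying other combinations of the $\ell_2$ and $\ell_0$ norms. For every combination of the form (1.1), we determine whether exact computation with square roots is possible, and at what cost.

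### 1.1 Motivating examples

**(I) Soft budgets** If each additional feature costs at least as much as the previous one, then $g$ is convex. An example is $g(j)=j^2$.

**(II) Model selection** A penalty that accounts for the number of supports of size $j$ has the concave form $j\ln(en/j)$, see [6]. It may be combined with a hard bound $j\le k$.

**(III) Features bought in packs** If one device measures up to three features, the number of devices needed is $\lceil j/3\rceil$.

### 1.2 The cost of convexifying $s_g$

An *algorithm* is a possibly infinite algebraic computation tree [5]. A step is an arithmetic operation, the square root of a nonnegative number, a two-way comparison, a coin toss, or the writing of an output. Real constants are allowed, and arithmetic is exact. On every input the algorithm must halt with probability one, and it must never err. Its cost is the worst-case expected number of steps. The randomized root search of [4] is such an algorithm.

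**Definition 1.1** A *cap* of $g$ is a nonempty set $J\subseteq\{j:g(j)<\infty\}$ such that the polygon through the points $(j,g(j))$, $j\in J$, has strictly decreasing slopes and is at most $g$ at every integer of $[\min J,\max J]$. If $J$ cuts $[0,n]$ into intervals of positive lengths $n_1,n_2,\dots$, put

$$E(J)=\sum_l n_l\log\frac n{n_l},\qquad \kappa(g)=\max\{E(J):J\text{ is a cap of }g\}.$$

**Theorem 1.1** *Let $g$ be a penalty and $\lambda>0$. In the above model,*

*(a) $s_g^*$ is always computable;*

*(b) $\mathcal S_g$ is computable if and only if $g$ is concave–convex;*

*(c) $\operatorname{prox}_{\lambda\mathcal S_g}$ is computable if and only if $g$ is convex or concave.*

*Whenever one of the three is computable, its optimal cost is $\Theta(n+\kappa(g))$, with absolute constants.*

The lower bounds apply to algorithms designed for one particular $g$. The upper bounds are attained by deterministic programs that receive the table of $g$ as input. For the examples, the theorem gives the following costs.

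| $g(j)$ | $s_g^*$ | $\mathcal S_g$ | $\operatorname{prox}_{\lambda\mathcal S_g}$ |
|---|---|---|---|
| any convex penalty | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $j\ln(en/j)$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| the same, but $\infty$ for $j>k$, where $2\le k<n$ | $\Theta(n+k\log n)$ | $\Theta(n+k\log n)$ | impossible |
| $\lceil j/3\rceil$, where $n\ge7$ | $\Theta(n)$ | impossible | impossible |

Indeed, a cap of a convex penalty has at most two points. In the next two rows the whole domain of $g$ is a cap. In the last row, subtracting $j/3$ from the polygon of a cap leaves a nonnegative concave function that vanishes at the multiples of 3, so a cap has at most four points. The last entry of the table remains impossible with roots of all orders (Theorem 5.1).

For convex $g$, the envelope was studied in [14, 17], with algorithms that work on sorted magnitudes. Variational formulas for general monotone set functions appear in [10]. The related homogeneous relaxations were introduced in [16], and for concave $g$ they have an $O(n\log n)$ proximal algorithm [18]. The closest algorithmic result is the $O(n\log r)$ bound of Lim and Wright [15] for projecting onto a permutahedron with $r$ distinct weights. We are not aware of an earlier superlinear lower bound for the envelopes of (1.1), or of a characterization of the computable cases.

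Section 2 gives an optimality certificate. Section 3 proves the lower bounds, Sect. 4 the matching upper bounds, and Sect. 5 the impossibility statements.

**Notation** We write $[j]=\{1,\dots,j\}$, $t_+=\max\{t,0\}$ and $z(S)=\sum_{i\in S}z_i$. The indicator vector of $S$ is $\mathbf 1_S$. Square roots of vectors are taken componentwise, and $\log$ has base 2.

## 2 Certificates and generic inputs

Since $g$ is nondecreasing, $g(\|\mathbf x\|_0)$ is the minimum of $g(|S|)$ over the sets $S$ containing the support of $\mathbf x$. Maximizing first over $\mathbf x$ and then over $S$ gives

$$s_g^*(\mathbf y)=\max_{S\subseteq[n]}\Big\{\tfrac12\sum_{i\in S}y_i^2-g(|S|)\Big\}.\tag{2.1}$$

A maximizing set is called *active* at $\mathbf y$. Let $U(\mathbf y)$ be the convex hull of the indicator vectors of the active sets.

**Lemma 2.1** *Let $\lambda\ge0$, $\mathbf u\in U(\mathbf y)$ and $x_i=(\lambda+u_i)y_i$ for all $i$.*

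*(a) If $\lambda=0$, then $\mathbf y\in\partial\mathcal S_g(\mathbf x)$ and $\mathcal S_g(\mathbf x)=\mathbf x^T\mathbf y-s_g^*(\mathbf y)$.*

*(b) If $\lambda>0$, then $\operatorname{prox}_{\lambda\mathcal S_g}(\mathbf x)=\mathbf x-\lambda\mathbf y$.*

*Proof* The vector $\mathbf x-\lambda\mathbf y=(u_iy_i)_i$ is a convex combination of gradients of active terms in (2.1), so it belongs to $\partial s_g^*(\mathbf y)$. Equivalently, $\mathbf y\in\partial\mathcal S_g(\mathbf x-\lambda\mathbf y)$. Both parts follow. □

We call such a pair $(\mathbf y,\mathbf u)$ a *certificate* for $\mathbf x$.

Given an algorithm, let $\mathbb K\subset\mathbb R$ be a countable field containing its constants and the finitely many other constants in the argument at hand. A point is *generic* if its coordinates are algebraically independent over $\mathbb K$. Every nonempty open set contains generic points. We will often fix some input coordinates at constants, in which case genericity refers to the remaining ones.

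## 3 Lower bounds

### 3.1 From caps to vertices

For $g(a+m)<\infty$, consider the polytope

$$Q_{a,m}=\{\mathbf z\in\mathbb R^m_+: z(S)\le g(a+|S|)-g(a)\text{ for all }S\subseteq[m]\}.$$

Fix $L>0$ such that $L^2/2$ exceeds every finite $d_j$. For $\mathbf z\in\mathbb R^m_+$ put

$$\mathbf y(\mathbf z)=(\underbrace{L,\dots,L}_{a},\sqrt{2\mathbf z},0,\dots,0).$$

**Lemma 3.1** *The set $[a]$ is active at $\mathbf y(\mathbf z)$ if and only if $\mathbf z\in Q_{a,m}$. In that case $[a]\cup(a+S)$ is active for every $S$ whose constraint is tight.*

*Proof* The constraint of $S$ says that $[a]\cup(a+S)$ is no better than $[a]$ in (2.1), and it is tight when the two sets tie. It remains to see that no other set is better when $\mathbf z\in Q_{a,m}$. In that case $z_i\le d_{a+1}<L^2/2$. Hence $[j]$ is a best set of size $j\le a$, and its value increases with $j$. A best set of any larger size contains $[a]$, and deleting its zero coordinates does not lower its value. □

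**Lemma 3.2** *If $\kappa(g)>5n$, then some $Q_{a,m}$ has at least $2^{\kappa(g)-5n}$ vertices with all coordinates positive.*

*Proof* Take a cap $J$ with $E(J)=\kappa(g)$, and let $a=\min J$ and $m'=\max J-a$. The slopes of its polygon over the unit intervals form a nonincreasing vector in $Q_{a,m'}$. At this vector the constraints of the sets $[j-a]$, $j\in J$, are tight. They therefore define a nonempty face, and we let $\mathbf v'$ be a vertex of that face. Sorting $\mathbf v'$ in nonincreasing order gives another vertex of the face, so we assume that it is sorted.

The averages of $\mathbf v'$ over the blocks cut out by $J$ are the strictly decreasing slopes of the cap. Thus each value of $\mathbf v'$ occurs in at most three blocks, and the value zero in at most two. Let $\mathbf v\in\mathbb R^m$ consist of the positive entries of $\mathbf v'$. It is a vertex of $Q_{a,m}$, because $Q_{a,m}\times\{\mathbf 0\}$ is a face of $Q_{a,m'}$.

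Label $i\in[n]$ by $\infty$ if $i\le a$, by $v_{i-a}$ if $a<i\le a+m$, and by $0$ otherwise. Each label occurs in at most three of the intervals cut out by $J$. Let $H_{\mathbf v}$ be the entropy of the empirical distribution of the entries of $\mathbf v$. For a uniformly random $i$,

$$\frac{\kappa(g)}n=H(\text{interval of }i)\le\log3+H(\text{label of }i)\le2\log3+\frac mnH_{\mathbf v}.$$

If the values of $\mathbf v$ have multiplicities $m_1,m_2,\dots$, the number of its rearrangements is

$$\frac{m!}{\prod_l m_l!}\ge\frac{(m/e)^m}{\prod_l m_l^{m_l}}=e^{-m}2^{mH_{\mathbf v}}\ge2^{\kappa(g)-5n}.$$

All these rearrangements are vertices. □

### 3.2 The envelope and its proximal mapping

Counting the leaves of the tree is not enough, since $\sqrt{t^2}=|t|$ lets an algorithm sort without branching. The next lemma charges for square roots as well.

**Lemma 3.3** *Suppose that a mapping on $\mathbb R^m$ agrees with $N$ distinct affine mappings on $N$ nonempty open sets. Then on some input, any algorithm for it makes at least $\log N$ comparisons and square roots in expectation.*

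*Proof* Choose a generic point $\mathbf x^\nu$ in the $\nu$th open set. Let $\mathbb F$ be an algebraic closure of the rational function field $\mathbb K(\mathbf X)$, and choose a preferred square root of each element of $\mathbb F$. The isomorphism $\mathbb K(\mathbf x^\nu)\to\mathbb K(\mathbf X)$ extends to an embedding $\iota_\nu$ into $\mathbb F$ of the reals that are algebraic over $\mathbb K(\mathbf x^\nu)$.

Fix the coin tosses so that all $N$ runs halt, and encode the run on $\mathbf x^\nu$ by a binary word. For each comparison, record its outcome. For each square root, record whether $\iota_\nu$ maps the result to the preferred root.

From the word alone one can replay the run in $\mathbb F$, see where it stops, and recover the image of the output. That image is the $\nu$th affine mapping evaluated at $\mathbf X$. The $N$ words are therefore distinct and form a prefix code. By Kraft's inequality their average length is at least $\log N$. Averaging over the coin tosses completes the proof. □

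**Theorem 3.1** *For every penalty $g$ and $\lambda>0$, any algorithm for $\mathcal S_g$ or $\operatorname{prox}_{\lambda\mathcal S_g}$ makes at least $\kappa(g)-5n$ comparisons and square roots in expectation on some input.*

*Proof* Assume $\kappa(g)>5n$, and take $\lambda=0$ in the case of $\mathcal S_g$. With $a,m$ from Lemma 3.2, fix the first $a$ inputs at $(\lambda+1)L$ and the last $n-a-m$ at zero.

Let $\mathbf v$ be a positive vertex of $Q_{a,m}$. The indicator vectors of its tight sets span $\mathbb R^m$ and include $\mathbf 1_\emptyset=\mathbf 0$, so their convex hull has nonempty interior. As $\mathbf u$ ranges over this interior, the free inputs $x_{a+i}=(\lambda+u_i)\sqrt{2v_i}$ range over an open set. By Lemmas 3.1 and 2.1, the output on that set is $\mathbf x^T\mathbf y(\mathbf v)-s_g^*(\mathbf y(\mathbf v))$ or $\mathbf x-\lambda\mathbf y(\mathbf v)$, respectively. Different vertices give different affine mappings, and Lemma 3.3 applies. □

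### 3.3 The conjugate

The conjugate has at most $2^n$ quadratic pieces, so counting pieces cannot give a superlinear bound. We use two classical facts instead.

- The gradient of a function given by a straight-line program can be computed with a constant-factor increase in length [3]. With square roots, the same reverse differentiation divides only by the original divisors and square roots.
- Define the degree of a complex variety as the sum of the degrees of its irreducible components. Degree is submultiplicative under intersection, and it does not increase on passing to the closure of a linear image [13].

**Lemma 3.4** *A deterministic algorithm that accepts only points of a polytope $Q\subset\mathbb R^m$ accepts at most $2^{O(h+m)}$ vertices of $Q$ within $h$ steps.*

*Proof* For each such vertex, record the signs ($-$, $0$ or $+$) of all compared differences and all radicands. There are at most $3^h$ records, so it suffices to treat one of them. It determines a straight-line program. In this program, replace by $0$ every square root whose radicand is recorded as zero. Let $P(\mathbf z)$ be the sum of the squares of all quantities recorded as zero.

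Let $\mathbf v$ be a vertex with this record. Near $\mathbf v$, the function $P$ is analytic and nonnegative, and $P(\mathbf v)=0$. Every zero of $P$ near $\mathbf v$ produces the same run, and hence lies in $Q$.

Take $\mathbf w$ in the interior of the normal cone of $Q$ at $\mathbf v$. Let $\mathbf z_\varepsilon$ minimize $P(\mathbf z)-\varepsilon\mathbf w^T\mathbf z$ over a small closed ball around $\mathbf v$. Then

$$0\le P(\mathbf z_\varepsilon)\le\varepsilon\mathbf w^T(\mathbf z_\varepsilon-\mathbf v).$$

As $\varepsilon\downarrow0$, every limit point $\mathbf z$ lies in $Q$ and satisfies $\mathbf w^T\mathbf z\ge\mathbf w^T\mathbf v$, so it equals $\mathbf v$. Thus $\mathbf z_\varepsilon\to\mathbf v$, and $\nabla P(\mathbf z_\varepsilon)=\varepsilon\mathbf w$ for small $\varepsilon$.

Introduce complex variables for $\mathbf z,\mathbf w,\varepsilon$ and for all intermediate results in the computation of $\nabla P$. Add variables for the inverses of $\varepsilon$, the divisors and the remaining square roots. The instructions, the definitions of the inverses, and $\nabla P=\varepsilon\mathbf w$ form $O(h+m)$ equations of degree at most two. Their solution set has degree $2^{O(h+m)}$. Its fibers over $(\mathbf z,\varepsilon)$ are finite, so its dimension is at most $m+1$.

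Let $Z$ be the Zariski closure of its projection to $(\mathbf z,\mathbf w,\varepsilon)$. No component of $Z$ lies in $\{\varepsilon=0\}$. Hence $Z_0=Z\cap\{\varepsilon=0\}$ has dimension at most $m$ and at most $2^{O(h+m)}$ components. We showed that $Z_0$ contains $(\mathbf v,\mathbf w,0)$ for an open set of real $\mathbf w$. It therefore contains $\{\mathbf v\}\times\mathbb C^m\times\{0\}$, which must be a component. Distinct vertices give distinct components. □

**Remark 3.1** The combination of gradients with degree bounds in membership problems is due to Grigoriev [11]. The bounds of [12] for polyhedra with $N$ faces assume $N\ge m^{\Omega(m)}$, whereas we need every superexponential $N$.

**Theorem 3.2** *For every penalty $g$ and $\lambda>0$, any algorithm for $s_g^*$, $\mathcal S_g$ or $\operatorname{prox}_{\lambda\mathcal S_g}$ has cost $\Omega(n+\kappa(g))$.*

*Proof* On the input $\mathbf 0$ every coordinate must be read, because making any one coordinate large changes each of the three outputs. So the cost is $\Omega(n)$, and it suffices to prove a bound $c\kappa(g)-O(n)$ with an absolute $c>0$. Theorem 3.1 does this for the last two mappings.

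By Lemma 3.1, one evaluation of $s_g^*$ and $O(n)$ further steps decide membership in the polytope of Lemma 3.2. For fixed coin tosses, Lemma 3.4 shows that at least half of its vertices need $c\kappa(g)-O(n)$ steps. Average over the vertices and the coin tosses. □

### 3.4 Finite accuracy

The following example shows that the $n\log n$ barrier can persist at polynomially small error.

**Proposition 3.1** *Let $d_j=n+1-j$. A deterministic algorithm that returns $\mathcal S_g(\mathbf x)$ with absolute error at most $n^{-6}/200$ whenever $\|\mathbf x\|_2\le2n$ needs $\Omega(n\log n)$ steps.*

*Proof* Put $G=g(n)\le n^2$. Accept a vector $\mathbf z$ if $\mathbf z\ge\mathbf 0$, $z([n])=G$, $\|\mathbf z\|_2=\|\mathbf d\|_2$, and the value returned at $\mathbf x=\sqrt{2\mathbf z}$ is at least $2G-n^{-6}/200$. Every rearrangement of $\mathbf d$ is accepted, since the certificate $(\mathbf x,\mathbf 1_{[n]})$ gives $\mathcal S_g(\mathbf x)=2G$.

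Suppose that $\mathbf z$ passes the first three tests and has two equal entries. After sorting it in nonincreasing order, $\mathbf z^T(\mathbf z-\mathbf d)=\frac12\|\mathbf z-\mathbf d\|_2^2\ge\frac14$. Summation by parts and $z_1\le n^2$ give an index $j$ with $z([j])-g(j)\ge1/(4n^2)$.

Let $A=G-z([j])$ and $B=G-g(j)$, and let $\mathbf x'$ keep the first $j$ entries of $\mathbf x$ and be zero elsewhere. For $0<\theta\le1$, write $\mathbf x=(1-\theta)\mathbf x'+\theta(\mathbf x'+(\mathbf x-\mathbf x')/\theta)$. Convexity gives

$$\mathcal S_g(\mathbf x)\le\inf_{0<\theta\le1}\Big\{2G-A-B+\frac A\theta+\theta B\Big\}=2G-(\sqrt B-\sqrt A)^2\le2G-\frac{n^{-6}}{64}.$$

So $\mathbf z$ is rejected, and the accepted set has at least $n!$ connected components. By Ben-Or's theorem [5], deciding a subset of $\mathbb R^n$ with $N$ components takes $\Omega(\log N)-O(n)$ steps. □

## 4 Matching algorithms

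Throughout this section, entries are numbered by nonincreasing magnitude, with ties broken in a fixed way. This is only notation: the algorithms do not know the full order.

They use linear-time selection [7] and *median search* [8], the deterministic counterpart of the root search in [4]. Median search probes the median breakpoint in the current bracket, shrinks the bracket, and collects the terms whose formulas are now fixed into running sums. It handles $\ell$ terms with one breakpoint each in $O(\ell)$ steps.

### 4.1 The bisection tree

The *bisection tree* has root $[0,n]$, and a node $[a,b]$ with $b-a\ge2$ is split at $\lfloor(a+b)/2\rfloor$. The node holds the unordered set of entries of ranks $a+1,\dots,b$, so splitting it costs $O(b-a)$.

**Lemma 4.1** *The total length of the nodes that meet a cap $J$ is $O(n+E(J))$.*

*Proof* Consider an interval of length $\ell$ cut out by $J$, and its $t$th unit cell. A node that contains this cell and meets $J$ has length at least $\min\{t,\ell+1-t\}$. A child has at most $2/3$ of the length of its parent. Summing the number of such nodes over the $\ell$ cells gives at most

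$$\ell+2\sum_{t=1}^\ell\log_{3/2}\frac nt\le\ell+2\ell\log_{3/2}\frac{en}\ell.$$

Now sum over the intervals. □

### 4.2 Conjugate evaluation

Put $z_i=y_i^2/2$. Let $T$ be the concave function on $[0,n]$ with $T(0)=0$ and slope $z_j$ on $[j-1,j]$. By (2.1), we seek $t^*=\max_j\{T(j)-g(j)\}$. For a node $I=[a,b]$ define

$$\tau_I(s)=\min\{T(a)+(s-a)z_{a+1},\ T(b)-(b-s)z_b\},\qquad \beta_I=\max_{j\in I\cap\mathbb Z}\{\tau_I(j)-g(j)\}.$$

Then $\tau_I\ge T$ on $I$. The number $\beta_I$ is found in $O(b-a)$ steps when $I$ is created. We run best-first branch and bound with these bounds.

**Algorithm 1: Best-first bisection**

**Initialization:** the only leaf is $[0,n]$.

**General step:** take a leaf $I=[a,b]$ with the largest $\beta_I$. If $z_{a+1}=z_b$, return $\beta_I$. Otherwise split $I$ and repeat.

**Theorem 4.1** *For every penalty $g$, Algorithm 1 returns $s_g^*(\mathbf y)$ in $O(n+\kappa(g))$ steps.*

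*Proof* The leaves cover $[0,n]$, so the chosen leaf has $\beta_I\ge t^*$. At termination $\tau_I=T$ on $I$, and hence $\beta_I=t^*$.

Let $I_1,I_2,\dots$ be, from left to right, the split nodes with no split child. On $I_l$, the maximum of $T-g$ is at most $t^*$, and that of $\tau_{I_l}-g$ is at least $t^*$. Replace $T$ on $I_l$ by a convex combination of $T$ and $\tau_{I_l}$ for which the maximum is exactly $t^*$, attained at an integer $j_l\in I_l$. Call the resulting function $\tilde T$.

Each replacement preserves the values and the one-sided slopes at the two ends of $I_l$. These two slopes differ, since $I_l$ was split. So $\tilde T$ is concave and is not affine on any $I_l$. Moreover, $\tilde T-t^*\le g$ at all integers, with equality at each $j_l$.

Since $[j_l,j_{l+2}]\supseteq I_{l+1}$, each of the sets $\{j_1,j_3,\dots\}$ and $\{j_2,j_4,\dots\}$ is a cap or is empty. Every split node meets one of them. By Lemma 4.1, the total length $\Lambda$ of the split nodes is $O(n+\kappa(g))$.

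Finally, keep the leaves in a heap. With $M$ final leaves this costs $O(1+M\log M)$. The quantity $M\log M$ is at most the sum of the leaf depths, which is at most $\Lambda$. □

### 4.3 Proximal mapping

In this subsection and the next we assume that all $x_i>0$, and we put $c_i=x_i^2/2$. This loses no generality. Signs are restored by symmetry, and a certificate for the nonzero entries remains one when padded with zeros. Restricting $g$ to a shorter initial range preserves its shape and does not increase $\kappa$.

For integer $k$, the polytope $\{\mathbf u\in[0,1]^n:k\le\sum_iu_i\le k+1\}$ has 0–1 vertices. Hence any $\mathbf u\in[0,1]^n$ with sum $K$ is a convex combination of vectors $\mathbf 1_S$ with

$$\{i:u_i=1\}\subseteq S\subseteq\{i:u_i>0\},\qquad\lfloor K\rfloor\le|S|\le\lceil K\rceil.$$

We call these sets the *roundings* of $\mathbf u$.

Concave penalties lead to isotonic regression. The merging step in the next lemma follows Lim and Wright [15].

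**Lemma 4.2** *Let $d_1\ge\dots\ge d_m$. In $O(n+\kappa(g))$ steps one can attach numbers $0\le\pi_1\le\dots\le\pi_m$ to the $m$ largest entries so that*

$$\sum_{i\le j}c_i\pi_i\le g(j)\quad(j\le m),\quad\text{with equality if $j=m$ or $\pi_j<\pi_{j+1}$}.\tag{4.1}$$

*The sequence $c_i\pi_i$ is nonincreasing.*

*Proof* Select the $m$ largest entries and bisect $[0,m]$, stopping at nodes on which the increments are constant. Every split node meets the cap $\{j<m:d_j>d_{j+1}\}$. By Lemma 4.1, it suffices to spend linear time per node.

At a node $[a,b]$ we establish the analogue of (4.1) for the indices $a+1,\dots,b$, with right-hand side $g(j)-g(a)$. At a leaf, take $\pi_i=d_i/c_i$. To merge a left child $I$ with a right child $I'$, use median search to find $p\ge0$ with

$$\sum_{i\in I}c_i(\pi_i-p)_+=\sum_{i\in I'}c_i(p-\pi_i)_+ .$$

Replace $\pi_i$ by $\min\{\pi_i,p\}$ on $I$ and by $\max\{\pi_i,p\}$ on $I'$. The new sequence is nondecreasing. No prefix sum of $c_i\pi_i$ increases, and the total is unchanged.

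Suppose that the new values satisfy $\pi_j<\pi_{j+1}$. If $\pi_j<p$, nothing up to $j$ has changed, and $j$ either ends $I$ or was already a point of strict increase. Equality at $j$ therefore persists. Otherwise $\pi_{j+1}>p$, and the same argument applies to the indices after $j$. This proves (4.1).

Where $\pi_i$ is constant, $c_i\pi_i$ is nonincreasing because $c_i$ is. Where $\pi_j<\pi_{j+1}$, (4.1) gives $c_j\pi_j\ge d_j\ge d_{j+1}\ge c_{j+1}\pi_{j+1}$. □

**Theorem 4.2** *If $g$ is convex or concave and $\lambda>0$, then $\operatorname{prox}_{\lambda\mathcal S_g}$ can be computed in $O(n+\kappa(g))$ steps.*

*Proof* In each case we find $\mathbf u$ such that $y_i=x_i/(\lambda+u_i)$ completes a certificate.

**Case I: $g$ is convex.** Following [4], for $\eta>0$ put

$$u_i=(x_i\eta-\lambda)_+-(x_i\eta-\lambda-1)_+,\qquad K=\sum_iu_i,\qquad\mu=\frac1{2\eta^2}.$$

The maximizers of $\mu j-g(j)$ are the integers from $k_-=\#\{j:d_j<\mu\}$ to $k_+=\#\{j:d_j\le\mu\}$. For small $\eta$ we have $K<k_-$, and for large $\eta$ we have $K=n\ge k_+$. The conditions $K<k_-$ and $K>k_+$ define disjoint open sets, so some $\eta$ satisfies $k_-\le K\le k_+$.

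As functions of $\eta$, $K$ is nondecreasing and $k_\pm$ are nonincreasing. Between the breakpoints $\lambda/x_i$, $(\lambda+1)/x_i$ and $(2d_j)^{-1/2}$, $K$ is affine and $k_\pm$ are constant. Median search thus finds a suitable $\eta$ in $O(n)$ steps.

Now $u_i>0$ implies $y_i^2/2\ge\mu$, and $u_i<1$ implies $y_i^2/2\le\mu$. Every rounding $S$ of $\mathbf u$ therefore maximizes both $\sum_{i\in S}(y_i^2/2-\mu)$ and $\mu|S|-g(|S|)$, and so is active.

**Case II: $g$ is concave.** Apply Lemma 4.2 with $m=n$. Let $\lambda+u_i$ be the point of $[\lambda,\lambda+1]$ nearest to $\pi_i^{-1/2}$, with $u_i=1$ if $\pi_i=0$. Then $u_i>0$ implies $y_i^2/2\ge c_i\pi_i$, and $u_i<1$ implies the reverse inequality.

For $0<s<1$, the set $S_s=\{i:u_i>s\}$ thus maximizes $\sum_{i\in S}(y_i^2/2-c_i\pi_i)$. By Lemma 4.2 it also maximizes $\sum_{i\in S}c_i\pi_i-g(|S|)$. Hence it is active, and $\mathbf u=\int_0^1\mathbf 1_{S_s}\,ds\in U(\mathbf y)$. □

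### 4.4 Envelope evaluation

**Theorem 4.3** *If $g$ is concave–convex, then $\mathcal S_g$ can be computed in $O(n+\kappa(g))$ steps.*

*Proof* Let $d_1\ge\dots\ge d_m\le\dots\le d_n$, and compute $\pi_1,\dots,\pi_m$ by Lemma 4.2.

**Step 1: a one-dimensional equation.** For $\mu>0$, let $\gamma(\mu)=\max_{j\ge m}\{\mu j-g(j)\}$, with smallest and largest maximizers $k_-(\mu)$ and $k_+(\mu)$. For $0<\eta\le1/x_n$, put $v_i=\min\{1,x_i\eta\}$ and $K(\eta)=\sum_iv_i$. The function $K$ increases strictly from $0$ to $n$. Hence

$$\Gamma=\{(\eta,\mu):k_-(\mu)\le K(\eta)\le k_+(\mu)\}$$

is an increasing staircase, on each segment of which $\eta$ or $\mu$ is constant. It is continuously parametrized by $p=2\eta^2\mu\in(0,\infty)$. Note that $pc_i\ge\mu$ if and only if $v_i=1$. Define

$$t_1(p)=\sum_{i=1}^n(pc_i-\mu)_++\gamma(\mu),\qquad t_2(p)=\sum_{i=1}^mc_i(p-\pi_i)_+ .$$

By (4.1),

$$t_2(p)=\max_{0\le j\le m}\{p\,c([j])-g(j)\},\quad\text{attained at }q=\#\{i:\pi_i<p\}.\tag{4.2}$$

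For $p\ge\pi_m$ we have $t_2(p)=p\,c([m])-g(m)\le t_1(p)$. If $t_1(1)\ge t_2(1)$, choose $p=1$. Otherwise, continuity lets us choose $p\in(1,\pi_m]$ with $t_1(p)=t_2(p)$.

**Step 2: the certificate.** Put $\hat z_i=\max\{pc_i,\mu\}$ and $\Delta(j)=\hat z([j])-g(j)$. We claim that $\Delta\le t_1$. For $j\ge m$ this follows from the definition of $\gamma$. Let $N=\#\{i\le m:pc_i\ge\mu\}$. For $j\le N$, (4.2) gives $\Delta(j)\le t_2\le t_1$. On $[N,m]$ the sequence $\Delta$ is convex, which proves the claim. Also, every rounding $S$ of $\mathbf v$ satisfies $\hat z(S)-g(|S|)=t_1$.

If $p=1$, it follows that $(\sqrt{2\hat{\mathbf z}},\mathbf v)$ is a certificate.

If $p>1$, then $q<m$ and $t_1\ge\Delta(q)\ge p\,c([q])-g(q)=t_1$. Thus $\Delta(q)=t_1$, and $v_i=1$ for $i\le q$. With $\theta=p^{-1/2}$, set

$$(z_i,u_i)=\begin{cases}\big(c_i\max\{1,\pi_i\},\ \max\{1,\pi_i\}^{-1/2}\big),&i\le q,\\ (\hat z_i,\ \theta v_i),&i>q,\end{cases}\qquad\mathbf y=\sqrt{2\mathbf z}.$$

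Then $u_iy_i=x_i$. The vector $\mathbf z$ is nonincreasing on each of the two ranges. It is also nonincreasing across them, because for $q\ge1$,

$$z_q\ge c_q\pi_q\ge d_q\ge d_{q+1}\ge\hat z_{q+1},$$

where the last inequality is $\Delta(q+1)\le\Delta(q)$.

The roundings of $\mathbf v$ contain $[q]$, and passing from $\hat{\mathbf z}$ to $\mathbf z$ shifts the values of all sets containing $[q]$ equally. So $[q]$ and the roundings are best among the sets of size at least $q$. For $j\le q$,

$$z([j])-g(j)=\Big(\sum_{i\le j}c_i\pi_i-g(j)\Big)+\sum_{i\le j}c_i(1-\pi_i)_+ .$$

Both terms are maximized by each prefix $S_s=\{i:\pi_i<s^{-2}\}$ with $\theta\le s<1$, and $S_\theta=[q]$. All these sets are therefore active, and

$$\mathbf u=\theta\mathbf v+\int_\theta^1\mathbf 1_{S_s}\,ds\in U(\mathbf y).$$

In both cases Lemma 2.1(a) yields $\mathcal S_g(\mathbf x)$ in $O(n)$ further steps.

**Step 3: finding $p$.** Maintain an arc of $\Gamma$ with $t_1<t_2$ at its left end and $t_1\ge t_2$ at its right end. Keep two lists: the numbers $1/x_i$ strictly inside its $\eta$-range, and the numbers $\pi_i$ strictly inside its $p$-range. Let $\ell$ be their total size. The unlisted terms have fixed formulas on the arc and are kept in running sums. Thus $K$, $t_1$ and $t_2$ can be evaluated at a known point of the arc in $O(\ell+\log n)$ steps.

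For a listed value of $\eta$, a point of $\Gamma$ is given by $\mu=d_{\lceil K(\eta)\rceil}$. A point with prescribed $p$ is located in $O(\ell+\log^2n)$ steps as follows. Median search over the first list gives a subarc on which $K$ is affine. Binary search over the corners of this subarc then gives the right segment, on which $p=2\eta^2\mu$ is solved directly. The initial ends $p=1$ and $p=\pi_m$ are located in the same way on all of $\Gamma$, whose $\eta$-range is found by two median searches.

Probing the median of the longer list removes at least $\ell/4$ items. Both lists are therefore empty after $O(n+\log^3n)=O(n)$ steps. A last binary search over the corners confines the arc to one segment. There $t_1-t_2$ is affine in $p$, and interpolation gives its root. □

## 5 Penalties that admit no exact algorithm

We use Galois theory, as Bajaj [2] did for geometric optimization. The obstruction arises where a concave stretch of $g$ meets a convex corner.

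### 5.1 Reduction to a one-dimensional equation

Let $\lambda\ge0$, and let $0\le a<b\le n$ satisfy

$$\infty>d_{a+1}\ge\dots\ge d_b,\qquad d_{a+1}>d_b.\tag{5.1}$$

We may *tie* the pair $\{a,a+1\}$ if $a\ge1$ and $d_a<d_{a+1}$. We may tie the pair $\{b,b+1\}$ if $b<n$ and $d_b<d_{b+1}$. After choosing which permitted pairs to tie, let $B$ be the union of $\{a+1,\dots,b\}$ and the tied pairs. Let $R$ consist of the untied indices of $B$. Consider the equation

$$\frac{(x_a+x_{a+1})^2}{(\theta+2\lambda+1)^2}+\frac{\sum_{i\in R}x_i^2}{(\theta+\lambda)^2}+\frac{(x_b+x_{b+1})^2}{(\theta+2\lambda)^2}=2\big(g(b)-g(a)\big),\tag{5.2}$$

where the first and third terms are present only if the corresponding pair is tied.

**Lemma 5.1** *The coordinates outside $B$ can be fixed so that the following holds on an open ball of positive vectors $(x_i)_{i\in B}$. Equation (5.2) has an analytic solution $\theta\in(0,1)$, and $\mathbf x$ has a certificate in which $\mathbf y$ is constant outside $B$ and*

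$$y_i=\frac{x_i}{\theta+\lambda}\ \ (i\in R),\qquad y_a=y_{a+1}=\frac{x_a+x_{a+1}}{\theta+2\lambda+1},\qquad y_b=y_{b+1}=\frac{x_b+x_{b+1}}{\theta+2\lambda}.\tag{5.3}$$

*The last two formulas apply to tied pairs only. The set $[a]$ is active throughout the ball.*

*Proof* By (5.1), $g$ lies strictly above its chord at the integers between $a$ and $b$, and the chord has positive slope. Perturbing this constant slope slightly gives $z_{a+1}>\dots>z_b>0$ with

$$\sum_{i=a+1}^jz_i<g(j)-g(a)\quad(a<j<b),\qquad\sum_{i=a+1}^bz_i=g(b)-g(a).\tag{5.4}$$

These properties survive replacing $z_i$ by $(1-\varepsilon)d_i+\varepsilon z_i$. Taking $\varepsilon>0$ small, we also get $z_{a+1}>d_a$ if the left pair is tied, and $z_b<d_{b+1}$ if the right pair is tied.

Extend $\mathbf z$ so that it is constant on each tied pair, equal to a large constant before $B$, and zero after $B$. Then $\mathbf z$ is nonincreasing. The sequence $z([j])-g(j)$ increases up to $a$, is lower between $a$ and $b$, returns to the same level at $b$, and does not increase afterwards. So $[a]$ and $[b]$ are active at $\mathbf y=\sqrt{2\mathbf z}$. So are the sets obtained from them by exchanging the members of a tied pair.

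Give total weight $1-\theta$ to these sets of size $a$, and weight $\theta$ to those of size $b$. This shows that $U(\mathbf y)$ contains every $\mathbf u$ that equals $1$ before $B$, $\theta$ on $R$ and $0$ after $B$, and that satisfies on the tied pairs

$$u_a+u_{a+1}=1+\theta,\quad u_a,u_{a+1}>\theta;\qquad u_b+u_{b+1}=\theta,\quad u_b,u_{b+1}>0.\tag{5.5}$$

Take one such $\mathbf u$ with $\theta=1/2$, and put $x_i^0=(\lambda+u_i)y_i$. Then (5.2) and (5.3) hold at $\mathbf x^0$.

Now vary the coordinates in $B$ near $\mathbf x^0$. The left side of (5.2) has a negative derivative in $\theta$, so the implicit function theorem gives an analytic solution. On $B$, define $\mathbf y$ by (5.3) and put $u_i=x_i/y_i-\lambda$. The equalities in (5.4) and (5.5) hold by construction, and all the strict inequalities persist. Hence $(\mathbf y,\mathbf u)$ remains a certificate. □

### 5.2 Unsolvability of the equation

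**Lemma 5.2** *Let $\mathbb F$ be a field of characteristic zero and $q\ge2$. Let $e_1,\dots,e_q\in\mathbb F$ be distinct, let $C\in\mathbb F\setminus\{0\}$, and let $A_1,\dots,A_q$ be algebraically independent over $\mathbb F$. Then the Galois group over $\mathbb F(A_1,\dots,A_q)$ of*

$$P(t)=\Big(C-\sum_{l=1}^q\frac{A_l}{(t+e_l)^2}\Big)\prod_{l=1}^q(t+e_l)^2$$

*is doubly transitive on its $2q$ roots.*

*Proof* We use the following consequence of Gauss's lemma. Suppose that a nonconstant polynomial in $t$ is affine in some indeterminates, and that the coefficients of this affine expression, which are polynomials in $t$, have no common root. Then it is irreducible over the field of rational functions in those indeterminates. Indeed, in any factorization one factor is free of the indeterminates and so divides every coefficient.

This applies to $P$, so the group is transitive. Let $\theta$ be a root. Solving $P(\theta)=0$ for $A_1$ shows that $\mathbb F(A_1,\dots,A_q,\theta)=\mathbb F(\theta,A_2,\dots,A_q)$. The last $q$ generators are therefore algebraically independent.

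Put $D(t)=\prod_{l\ge2}(t+e_l)^2$ and $\rho_l(t)=(t+e_1)/(t+e_l)$. Eliminating $A_1$ gives

$$\frac{P(t)}{t-\theta}=C\,D(t)(t+\theta+2e_1)-\sum_{l\ge2}A_l\,D(t)\,\frac{\rho_l(t)^2-\rho_l(\theta)^2}{t-\theta}.$$

The first term vanishes only at $-e_l$, $l\ge2$, and at $-\theta-2e_1$. The coefficient of $A_l$ does not vanish at $-e_l$. The coefficient of $A_2$ does not vanish at $-\theta-2e_1$, because $(\theta+2e_1-e_2)^2\ne(\theta+e_2)^2$. So the quotient is irreducible over $\mathbb F(\theta,A_2,\dots,A_q)$. The stabilizer of $\theta$ is thus transitive on the other roots. □

**Theorem 5.1** *Let $\lambda>0$.*

*(a) If $g$ is neither convex nor concave, no algorithm computes $\operatorname{prox}_{\lambda\mathcal S_g}$.*

*(b) If $g$ is not concave–convex, no algorithm computes $\mathcal S_g$.*

*(c) If (5.1) holds with $b-a\ge3$ and both pairs may be tied, then no algorithm computes $\operatorname{prox}_{\lambda\mathcal S_g}$ even when roots of all orders are allowed. This applies to $g(j)=\lceil j/3\rceil$ for $n\ge7$.*

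*Proof* Take a generic point of the ball in Lemma 5.1, and suppose that (5.2) has $q\ge2$ terms with distinct poles. Their numerators $A_l$ involve disjoint groups of coordinates. Drop one coordinate from each group, and let $\mathbb F$ be generated over $\mathbb K$ by the remaining coordinates. Then $\mathbb K(\mathbf x)$ is obtained from $\mathbb F(A_1,\dots,A_q)$ by adjoining square roots. By comparing transcendence degrees, the $A_l$ are algebraically independent over $\mathbb F$, and Lemma 5.2 applies.

For $q=2$, the order of the Galois group is divisible by 3. Hence $\theta$ lies in no tower of quadratic extensions of $\mathbb K(\mathbf x)$. For $q=3$, the group is not solvable, since a solvable doubly transitive group has prime power degree. Hence $\theta$ lies in no radical extension of $\mathbb K(\mathbf x)$. In each part it remains to choose $a,b$ and to recover $\theta$ rationally from $\mathbf x$ and the output.

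(a) A sequence of increments that is not monotone contains one of the patterns

$$d_a<d_{a+1}=\dots=d_{b-1}>d_b\qquad\text{or}\qquad d_{a+1}>d_{a+2}=\dots=d_b<d_{b+1}.$$

Tie the left pair in the first case and the right pair in the second. Then $R\ne\emptyset$, and (5.2) has two terms with distinct poles. For $i\in R$, the $i$th output is $x_i-\lambda x_i/(\theta+\lambda)$, from which $\theta$ is recovered rationally.

(b) Here the first pattern must occur. Tie the left pair and take $\lambda=0$, so that the poles are $-1$ and $0$. By Lemma 2.1(a), the restriction $f$ of $\mathcal S_g$ to the ball is a rational function of $\mathbf x$ and $\theta$. It is therefore analytic and algebraic over $\mathbb K(\mathbf X)$. Since $\mathbf y$ is a subgradient, $\partial f/\partial x_i=x_i/\theta$ for $i\in R$.

Differentiating the minimal polynomial of $f$ shows that its partial derivatives lie in $\mathbb K(\mathbf X,f)$. Hence $\theta\in\mathbb K(\mathbf X)[f]$. Evaluating at the generic point gives $\theta\in\mathbb K(\mathbf x,\mathcal S_g(\mathbf x))$.

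(c) Tie both pairs. Since $b-a\ge3$, the set $R$ is nonempty. The three poles $-2\lambda-1$, $-\lambda$ and $-2\lambda$ are distinct, and $\theta$ is recovered as in (a). For $g(j)=\lceil j/3\rceil$, take $a=3$ and $b=6$. □

Theorem 1.1 follows from Theorems 3.2, 4.1–4.3 and 5.1.

## 6 Concluding remarks

In exact arithmetic with square roots, the linear-time proximal algorithm of [4] extends to the convex penalties and to the concave penalties with $\kappa(g)=O(n)$. It extends to no other penalty in (1.1). The remaining concave penalties require superlinear time, and for all others no finite algorithm exists in this model.

The impossibility results do not exclude fast approximation, and we have not considered bit complexity. It remains open whether $O(n+\kappa(g))$ steps suffice for every penalty when stronger scalar equation solvers are allowed.
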